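# On the Gap between Minimal and Minimum Elementary-Triplet Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-graphoid independence relation can be represented by a basis of elementary triplets. Deleting redundant triplets from such a basis gives a minimal basis, which need not have minimum size. We determine, up to constant factors, how far apart the two sizes can be. For a single statement with sides of $n$ and $m$ variables, where $2\le n\le m$, a minimum basis is known to have $nm$ triplets. We show that the largest minimal basis has $\Theta(m\sqrt n\,2^{n+m})$ triplets; for $n=1$ it has $\Theta(2^m)$. Over all relations on $N$ variables, the worst ratio between the sizes of a minimal and a minimum basis is $\Theta(2^N)$, and the worst difference is $\Theta(N^{3/2}2^N)$.

**Keywords:** Independence relations, Semi-graphoid axioms, Elementary triplets, Minimal bases, Lower bounds.

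## 1. Introduction

Reasoning about conditional independence is often carried out without reference to numerical probabilities. Statements are then written as *triplets* $\langle A,B\mid C\rangle$, expressing that $A$ and $B$ are independent given $C$, and are manipulated through the semi-graphoid axioms [7]. Because the resulting relations are very large, one stores a *basis* from which the relation can be derived [10]. The *elementary* triplets of a relation, in which $A$ and $B$ are single variables, always form a basis [4]. Peña [8] developed this basis into a working representation, and Van der Gaag and Bolt [12] compressed it by means of posets.

Bolt and Van der Gaag [1] asked how many elementary triplets are really needed. A triplet with sides of sizes $n$ and $m$ implies $nm2^{n+m-2}$ elementary triplets, and they proved that a minimum basis has just $nm$. For general relations they considered deleting redundant triplets one at a time. Their Example 3 shows that this procedure can stop at four triplets where three suffice. We know of no earlier analysis of how large this gap can become.

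The closest extremal result that we know for semi-graphoids is by Matúš [5], who constructed inferences requiring $2^{N-2}-1$ recursive steps on $N$ variables. That result concerns the length of a derivation, whereas we count indispensable premises. The contrast between minimal and minimum generating sets has been studied for a different closure process, bootstrap percolation, by Morris [6] and Riedl [9].

In this paper we find the order of the gap. Let $\mu(n,m)$ be the largest size of a minimal elementary-triplet basis for a single triplet with sides of sizes $n\le m$. We prove that

$$\mu(n,m)=\Theta\big(m\sqrt n\,2^{n+m}\big)\quad\text{for } n\ge2,\qquad\qquad \mu(1,m)=\Theta(2^m),$$

with absolute constants. For $n=2$, an unfavourable order of deletions thus retains a constant fraction of *all* elementary triplets of the relation, although $2m$ of them would do. We also show that single triplets are, up to constant factors, the worst case among all relations on $N$ variables, for both the ratio and the difference of the two sizes.

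Section 2 fixes notation. Section 3 has the upper bounds, and Section 4 the matching constructions. Section 5 draws the consequences for arbitrary relations, and Section 6 lists some remaining questions.

## 2. Preliminaries

Let $V$ be a set of $N$ variables. We write $X+v$ and $X-v$ for adding and removing an element. A *semi-graphoid independence relation* $\overline J$ is a set of triplets over $V$ that is closed under symmetry, decomposition, weak union and contraction [7]. Its set of elementary triplets is denoted by $\overline J^{\mathbf E}$. Throughout, we identify $\langle p,q\mid X\rangle$ with $\langle q,p\mid X\rangle$.

**Definition 1** *An* elementary-triplet basis*, or* basis *for short, for $\overline J$ is a set $K\subseteq\overline J^{\mathbf E}$ from which all of $\overline J$ is derivable. It is* minimal *if no proper subset is a basis, and* minimum *if no basis has fewer elements.*

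A set of elementary triplets is *closed* if it is closed under the rule

$$\text{E2:}\qquad \langle v,p\mid X\rangle,\ \langle v,q\mid X+p\rangle\ \vdash\ \langle v,q\mid X\rangle,\ \langle v,p\mid X+q\rangle .$$

Applying E2 to its conclusions returns its premises. We write $\mathrm{cl}(K)$ for the smallest closed superset of $K$, and use the following known fact ([4]; [8, Lemmas 1 and 2]).

**Proposition 2** *The set $\overline J^{\mathbf E}$ is closed, and $K$ is a basis for $\overline J$ if and only if $\mathrm{cl}(K)=\overline J^{\mathbf E}$.*

Elementary triplets can be viewed as two-dimensional faces of a cube (see for example [3]). We use a product form of this view.

For a set $U$, let $E(U)$ be the set of *arcs* $X\to X+p$ with $p\in U$ and $X\subseteq U-p$. Such an arc has *tail* $X$, *head* $X+p$ and *direction* $p$. Two arcs are *consecutive* if the head of one is the tail of the other. A *diamond* consists of the four arcs on the two directed paths from a set $X$ to $X+p+q$. Two arcs of a diamond are *partners* if they lie on the same path, and *opposite* otherwise. Opposite arcs are never consecutive. A set of arcs is *closed* if, whenever it includes one path of a diamond, it includes the other.

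**Lemma 3**

(a) *A closed set with a directed path from $X$ to $Y$ includes all arcs between $X$ and $Y$.*

(b) *The following sets are closed: a diamond; a set without consecutive arcs; the set of all arcs with both ends in a given down-set, or in a given up-set; a union of closed sets in which no arc of one is consecutive with an arc of another.*

(c) *Let $v\notin U$ and $R=\{X\to X+v : X\subseteq U\}$. For $e\in E(U)$, let $e^v$ be $e$ with $v$ added to both ends. A closed superset of $R$ includes $e$ if and only if it includes $e^v$. If $G\subseteq E(U)$ is closed, then so is the* prism *$G\cup\{e^v: e\in G\}\cup R$.*

**Proof** For (a), a diamond exchanges two successive directions of a path, and such exchanges generate all orderings. Part (b) is immediate. For (c), the diamond containing $e$ and $e^v$ gives each of them a partner in $R$. Any two consecutive arcs of the prism lie either in one copy of $G$ or in such a diamond with $e\in G$. ∎

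Now let $\theta=\langle A,B\mid C\rangle$. The elementary triplets implied by $\theta$ are those of the form $\langle p,q\mid X\cup Y\cup C\rangle$ with $p\in A$, $q\in B$, $X\subseteq A-p$ and $Y\subseteq B-q$ [1, 8]. The set $C$ plays no role, so we take $C=\varnothing$. We identify the triplet with the pair $(X\to X+p,\ Y\to Y+q)$. The elementary triplets of $\theta$ then form the product $E(A)\times E(B)$.

For a subset $S$ of this product, *row* $g$ is $\{e:(g,e)\in S\}$ and *column* $e$ is $\{g:(g,e)\in S\}$. A row or column is *full* if it includes all arcs. The rule E2 acts within a row if $v\in A$, and within a column if $v\in B$. Hence *$S$ is closed if and only if all its rows and columns are closed.*

## 3. Upper Bounds on Minimal Bases

A *pivot* is a pair $(v,X)$ with $v\in V$ and $X\subseteq V-v$. The triplets $\langle v,p\mid X-p\rangle$ with $p\in X$ *enter* this pivot, and the triplets $\langle v,q\mid X\rangle$ *leave* it. The premises of E2 are precisely a triplet entering some pivot and a triplet leaving it. Our bound rests on the fact that repeated use of one pivot makes the closure grow quadratically.

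**Lemma 4** *Let $K$ be a basis for $\overline J$, and let $\rho$ be the number of pivots that are both entered and left by triplets of $\overline J^{\mathbf E}$. There is a set $K'\subseteq K$ with*
$$|K'|\le 2\sqrt{\rho\,|\overline J^{\mathbf E}|}$$
*such that every triplet of $\overline J^{\mathbf E}$ lies in $\mathrm{cl}(K'+\xi)$ for some $\xi\in K$.*

**Proof** We start with an observation. Let $S\subseteq S'$ be closed. Suppose that $\sigma\in S'\setminus S$ enters a pivot $(v,X)$ that is left by $j$ triplets of $S$. Then $|S'\setminus S|\ge j+1$.

To see this, write $\sigma=\langle v,p\mid X-p\rangle$. Each $\langle v,q\mid X\rangle\in S$ yields the pair $\langle v,q\mid X-p\rangle$, $\langle v,p\mid X-p+q\rangle$ in $S'$. This pair is not contained in $S$, since it implies $\sigma$. The $j$ pairs are disjoint and avoid $\sigma$, which proves the observation. Fixing $q$ and varying $p$ proves it with entering and leaving interchanged.

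We now build $K'$ in steps, starting from $\varnothing$. Put $U=\bigcup_{\xi\in K}\mathrm{cl}(K'+\xi)$. If $U$ is closed, then $U=\overline J^{\mathbf E}$ because $K\subseteq U$, and we stop.

Otherwise, there are $\xi,\eta\in K$ and a pivot that is entered by some $\sigma\in\mathrm{cl}(K'+\xi)$ and left by some $\sigma'\in\mathrm{cl}(K'+\eta)$, such that a conclusion of $\sigma,\sigma'$ lies outside $U$. It follows that $\sigma\notin\mathrm{cl}(K')$ and $\sigma'\notin\mathrm{cl}(K'+\xi)$. We add $\xi$ and $\eta$ to $K'$, and charge the step to this pivot.

Just before the $j$-th step charged to a pivot, $\mathrm{cl}(K')$ has at least $j-1$ triplets entering it and at least $j-1$ leaving it. By the observation, adding $\xi$ enlarges the closure by at least $j$ triplets, and subsequently adding $\eta$ enlarges it by at least $j+1$. If $t_\pi$ steps are charged to pivot $\pi$, we therefore have $\sum_\pi t_\pi^2\le|\overline J^{\mathbf E}|$. The process stops, and the Cauchy–Schwarz inequality gives $|K'|\le2\sum_\pi t_\pi\le2\sqrt{\rho\,|\overline J^{\mathbf E}|}$. ∎

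**Proposition 5** *Let $K$ be a minimal basis and $K^*$ a minimum basis for $\overline J$, and let $\rho$ be as above. Then*
$$|K|-|K^*|\ \le\ 2\sqrt{\rho\,|\overline J^{\mathbf E}|}\ \le\ N^{3/2}2^{N-1}\qquad\text{and}\qquad |K|\le 2^{N-2}|K^*| .$$

**Proof** Take $K'$ from Lemma 4. Adding one suitable element of $K$ for each triplet of $K^*$ gives a basis contained in $K$. By minimality this basis is $K$, which proves the first inequality. The second follows from $\rho\le N2^{N-1}$ and $|\overline J^{\mathbf E}|\le N^22^{N-3}$.

At most $|K^*|$ variable pairs occur as the first two arguments in $\overline J^{\mathbf E}$ [1, Proposition 4]. Each pair has at most $2^{N-2}$ conditioning sets, which gives the last inequality. ∎

## 4. Minimal Bases from Singleton Starting Sets

Throughout this section, $\theta=\langle A,B\mid\varnothing\rangle$ with $|A|=n\le m=|B|$. A basis for the relation generated by $\theta$ is called a basis for $\theta$.

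Lemma 6 reduces our task to finding a derivation of one triplet that needs many premises. Lemmas 7 and 8 provide the components for such a derivation, and Lemma 9 assembles them. The case $n=1$ is treated last.

**Lemma 6** *Let $n\ge2$, let $B_0=B\setminus\{c_1,c_2,c_3\}$ for three distinct variables $c_i\in B$, and let $\tau=\langle a,b\mid\varnothing\rangle$ with $a\in A$ and $b\in B_0$. There is a set $F$, disjoint from $E(A)\times E(B_0)$, such that*

(i) *$F+\tau$ is a basis for $\theta$;*

(ii) *$S\cup F$ is closed for every closed $S\subseteq E(A)\times E(B_0)$ with $\tau\notin S$.*

**Proof** In $E(A)$, let $\alpha$ be the arc $\varnothing\to\{a\}$ and $\alpha'$ the arc $A-a\to A$. Let $U_1$ consist of the arcs both of whose ends contain $a$, and $U_0$ of the arcs neither of whose ends does. By Lemma 3(a), a closed column is full once it includes $U_1+\alpha$ or $U_0+\alpha'$.

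In $E(B)$, let $\beta_i$ be the arc $\varnothing\to\{c_i\}$, and let $T_i$ consist of the arcs both of whose ends contain $c_i$. A closed row is full once it includes $T_i+\beta_i$. We define $F$ by its rows:

| Row | Arcs |
|---|---|
| $\alpha$ | $T_2$ and the arc $\{b\}\to\{b,c_1\}$ |
| each arc of $U_1$ | $T_3$ and $\beta_1$ |
| $\alpha'$ | $T_1\cup(T_2\cap T_3)$ |
| each arc of $U_0$ | $T_2\cap T_3$ and $\beta_2,\beta_3$ |
| each other arc | $T_2\cap T_3$ |

(i) In $\mathrm{cl}(F+\tau)$, row $\alpha$ has the path $\varnothing\to\{b\}\to\{b,c_1\}$, and hence has $\beta_1$. The following are then successively seen to be full: column $\beta_1$; row $\alpha'$; columns $\beta_2$ and $\beta_3$; row $\alpha$; all columns in $T_3$. Every row now includes $T_3+\beta_3$ and is full.

(ii) Each row of $S\cup F$ consists of a closed subset of $E(B_0)$, all arcs within an up-set containing no subset of $B_0$, and at most two further arcs. These further arcs are consecutive with no arc of the row; for $\{b\}\to\{b,c_1\}$ this uses $\tau\notin S$. So all rows are closed.

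The columns in $E(B_0)$ are those of $S$, and the columns in $T_2\cap T_3$ are full. Any other column is a union of some of $\{\alpha\},\{\alpha'\},U_0,U_1$. By the table, it never combines $\alpha$ with $U_1$, or $\alpha'$ with $U_0$. It is therefore closed by Lemma 3(b). ∎

The next lemma supplies many diamonds that can be disabled one at a time. It is the source of the factor $\sqrt n$. The checksum in its proof is a device familiar from constant-weight codes [2].

**Lemma 7** *Let $d\ge1$, $|A'|=d(d+1)$ and $a\in A'$. There is a family $W$ of at least $d\,2^{|A'|-4}$ diamonds in $E(A')$, where $w\in W$ has paths $(x_w,y_w)$ and $(z_w,r_w)$, with the following properties.*

(i) *The sets $\mathcal X,\mathcal Y,\mathcal Z,\mathcal R$ of all arcs $x_w$, $y_w$, $z_w$, $r_w$, respectively, are pairwise disjoint, and none of them has consecutive arcs. Each of $x_w,y_w,z_w$ determines $w$.*

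(ii) *For each $w$ there are closed sets $G^x_w,G^y_w\subseteq E(A')$ that omit from $\mathcal X\cup\mathcal Y\cup\mathcal Z\cup\mathcal R$ exactly $\{x_w,z_w\}$ and $\{y_w,z_w\}$, respectively.*

(iii) *If $d=1$, then $W$ has a single diamond, and its arc $x_w$ is $\varnothing\to\{a\}$.*

**Proof** Split $A'$ into a set $A_1\ni a$ of size $d$ and a set $A_2$ of size $d^2$. Let $\varphi:A'\to\mathbb Z_d$ take each value once on $A_1$ and $d$ times on $A_2$. The *type* of $T\subseteq A'$ consists of the parities of $|T\cap A_1|$ and $|T\cap A_2|$, together with the checksum $\sum_{v\in T}\varphi(v)$.

For $p\in T\cap A_1$ and $q\in T\cap A_2$, consider the diamond with the paths

$$T-p-q\xrightarrow{\ x\ }T-q\xrightarrow{\ y\ }T,\qquad\qquad T-p-q\xrightarrow{\ z\ }T-p\xrightarrow{\ r\ }T .$$

There are $d^32^{|A'|-2}$ such diamonds and $4d$ types. For some type, therefore, the family $\mathcal D$ of all such diamonds with $T$ of that type has at least $d^22^{|A'|-4}$ members. Let $G$ be their union.

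The four vertices of a diamond have four different parity pairs. So an arc of $G$ has the same role ($x$, $y$, $z$ or $r$) in every diamond of $\mathcal D$ containing it. Moreover, two consecutive arcs of $G$ have roles $x,y$ or $z,r$, and end in a set of the chosen type. They thus form a path of a diamond of $\mathcal D$. Finally, a $z$-arc lies in only one diamond of $\mathcal D$, because the checksum of its head determines $\varphi(p)$, and hence $p$.

Consider a vertex of $G$ with $i$ incoming $x$-arcs and $o$ outgoing $y$-arcs. We have $i\le d$, and also $o\le d$ because the vertex determines $\varphi(q)$. Exactly $io$ diamonds of $\mathcal D$ pass through the vertex. Select $\min(i,o)\ge io/d$ of them with pairwise different $x$-arcs and pairwise different $y$-arcs. Doing so at every such vertex gives a family $W$ of size at least $|\mathcal D|/d$ that satisfies (i) and (iii).

To obtain $G_w^x$, delete from $G$ the arc $x_w$ and the $z$-arcs of all diamonds of $\mathcal D$ containing $x_w$. Every diamond of $\mathcal D$ either stays intact or loses an arc from both paths, so the result is closed. No diamond of $W$ other than $w$ is affected. The set $G^y_w$ is obtained likewise from $y_w$. ∎

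We now divide the variables as $A=A'\cup A''$ and $B_0=B'\cup B''$, with disjoint parts. A *cell* is a subset $\lambda\subseteq A''\cup B''$. Each cell carries a copy of $E(A')\times E(B')$: for a triplet $\sigma$ in this product, $\sigma^\lambda$ denotes $\sigma$ with $\lambda$ added to its conditioning set. Two cells $\lambda$ and $\lambda+v$, with $v\notin\lambda$, can be connected as follows.

- If $v\in B''$, a *link* with *colour set* $\Gamma\subseteq E(A')$ consists of all triplets $\langle p,v\mid X\cup Y\cup\lambda\rangle$ with $(X\to X+p)\in\Gamma$ and $Y\subseteq B'$.
- If $v\in A''$, a *tie* consists of all triplets $\langle v,q\mid X\cup Y\cup\lambda\rangle$ with $X\subseteq A'$ and $(Y\to Y+q)\in E(B')$.

A *network* is a collection of links and ties, at most one per pair of cells, such that all colour sets are closed, links at a common cell have disjoint colour sets, and no cell has two ties.

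A *state* of a network assigns a closed set $S_\lambda\subseteq E(A')\times E(B')$ to each cell. Tied cells must have equal sets, and linked cells must have the same row $g$ for every colour $g$ of their link.

**Lemma 8** *Let $\mathcal N$ be the set of triplets of a network.*

(i) *If $S\supseteq\mathcal N$ is closed, then the sets $S_\lambda=\{\sigma:\sigma^\lambda\in S\}$ form a state.*

(ii) *For every state, the set $\mathcal N\cup\bigcup_\lambda\{\sigma^\lambda:\sigma\in S_\lambda\}$ is closed.*

**Proof** For (i), each $S_\lambda$ is clearly closed. The required equalities follow from Lemma 3(c), applied to rows for links and to columns for ties.

For (ii), we inspect the rows and columns according to the direction of the arc indexing them.

- A row with direction in $A'$ corresponds to some $g\in E(A')$. The links with colour $g$ form a matching on the cells. The row is thus a vertex-disjoint union of prisms and of copies of rows of the sets $S_\lambda$.
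- A column with direction in $B'$ has the analogous form, because the ties form a matching.
- A row with direction in $A''$ is a vertex-disjoint union of copies of $E(B')$.
- A column with direction in $B''$ is a vertex-disjoint union of copies of colour sets.

All of these are closed by Lemma 3. ∎

The following example shows the basic step of the construction.

**Example 1** *Let $A=\{1,2\}$ and $q,v\in B$. From $\langle1,q\mid\varnothing\rangle$ and the premise $\langle2,q\mid1\rangle$ we obtain $\langle2,q\mid\varnothing\rangle$. The link triplet $\langle2,v\mid q\rangle$ then gives $\langle2,q\mid v\rangle$. With the premise $\langle1,q\mid\{2,v\}\rangle$ we arrive at $\langle1,q\mid v\rangle$. The original triplet has been reproduced in the next cell, using up premises on the way.* □

We let many such signals travel in parallel along a path of cells. A single token then travels along a second path and checks, one signal at a time, that all of them have arrived.

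**Lemma 9** *Let $2\le n\le m$ and $m\ge68$, and let $B_0$ and $\tau$ be as in Lemma 6. There is a set $K_0\subseteq E(A)\times E(B_0)$ with $\tau\in\mathrm{cl}(K_0)$, such that $\tau\notin\mathrm{cl}(K_0-\xi)$ for at least $2^{-18}m\sqrt n\,2^{n+m}$ triplets $\xi\in K_0$.*

**Proof** *Parameters.* Let $h=\lfloor m/4\rfloor\ge17$, and let $d\ge1$ be the largest integer with $d(d+1)\le\min(n,h)$. Choose $A'\ni a$ of size $d(d+1)$ and $B'\ni b$ of size $h$. Take $W$ from Lemma 7. Let $I\subseteq E(B')$ consist of the arcs whose tails have even size. Then $|I|=h2^{h-2}$, and every subset of $I$ is closed. Put

$$\nu=|A''|+|B''|-2,\qquad M=2^\nu-1,\qquad k=|W|\,|I|,\qquad \ell=2h+2 .$$

We have $\nu\ge3h-5$ and $|W|\le|E(A')|\le h2^{h-1}$. Since $16h^2(h+1)\le2^h$ for $h\ge17$, it follows that

$$k\ell\le h^2(h+1)2^{2h-2}\le2^{3h-6}\le (M+1)/2. \tag{1}$$

*Stations.* Fix $u\in B''$. Take a Hamiltonian path, ending in $\varnothing$, of the undirected cube formed by the $2^{\nu+1}$ cells without $u$. We choose it so that, for each $A''$-part in turn, it runs through all subsets of $B''-u$. Tie the two ends of every step that changes the $A''$-part. No cell receives two ties.

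A *station* is a tied pair of cells or an untied cell. The path has at least $2^\nu$ stations. Call the last $M$ of them $Q_1,\dots,Q_M$, so that $Q_M$ contains the cell $\varnothing$. Let $P_t$ be obtained from $Q_t$ by adding $u$ to its cells, which are tied in the same way.

Each of the pairs $(P_t,P_{t+1})$, $(Q_t,Q_{t+1})$ and $(P_t,Q_t)$ has cells that differ in one variable of $B''$, and so can be linked. To *place* a triplet $\sigma$ at a station means to take $\sigma^\lambda$ for one of its cells $\lambda$.

*Route of the token.* List $W\times I$ as $(w_1,i_1),\dots,(w_k,i_k)$. Define the *check times*
$$t_j=M+1-(k+1-j)\ell,\qquad j=1,\dots,k.$$
They are even, and $t_1\ge(M+1)/2$ by (1). Choose arcs $g_t\in E(A')$ for $t_1-1\le t\le M$, and $e_t\in E(B')$ for $t_1-1\le t\le M+1$, such that:

- successive arcs $g_t$ are opposite, and successive arcs $e_t$ are equal or opposite;
- $g_{t_j-1}=x_{w_j}$, $\ g_{t_j}=z_{w_j}$ and $e_{t_j-1}=e_{t_j}=e_{t_j+1}=i_j$ for every $j$;
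- $g_M$ is $\varnothing\to\{a\}$, and $e_M=e_{M+1}$ is $\varnothing\to\{b\}$.

To see that this is possible, note that each gap between prescribed values has $2h+1$ steps for the $g_t$ and $2h$ steps for the $e_t$. In a cube of dimension at most $h$, any arc reaches an arc with tail $\varnothing$ in at most $h-1$ steps between opposite arcs. The arcs with tail $\varnothing$ are pairwise opposite. This suffices for the $e_t$.

If $d\ge2$, then $E(A')$ has at least three arcs with tail $\varnothing$, so any two of them, equal or not, are joined by walks of two and of three steps. Any two arcs of $E(A')$ are thus joined by a walk of odd length at most $2h+1$, which we pad by stepping back and forth. If $d=1$, we simply alternate $z_w$ and $x_w$, using Lemma 7(iii).

Let $\gamma_t$ be the partner of $g_{t-1}$ in the diamond containing $g_{t-1}$ and $g_t$. In particular, $\gamma_{t_j}=y_{w_j}$.

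If $e_t\ne e_{t+1}$, let $D_t$ be the diamond containing both, and let $H_t$ consist of the partner of $e_t$ in it. Otherwise put $D_t=\{e_t\}$ and $H_t=\varnothing$. In both cases, $e_t$ and $e_{t+1}$ lie in $D_t\setminus H_t$.

*The set $K_0$.* Besides the ties, the network has the following links:

- from $P_t$ to $P_{t+1}$, for $1\le t<M$, with colour set $\mathcal Z$ if $t$ is odd and $\mathcal X$ if $t$ is even;
- from $Q_t$ to $Q_{t+1}$, for $t_1\le t<M$, with colour set $\{g_t\}$;
- from $P_t$ to $Q_t$, for each check time $t$, with colour set $\{\gamma_t\}$.

The colour sets at any station are closed and pairwise disjoint, so this is indeed a network. The set $K_0$ consists of its triplets and the following placed triplets:

- $\mathcal X\times I$ at $P_1$;
- $\mathcal Y\times I$ at $P_t$ for odd $t$, and $\mathcal R\times I$ at $P_t$ for even $t$;
- $(x_{w_1},i_1)$ at $Q_{t_1}$;
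- $\{g_t\}\times H_t$ at $Q_t$ for $t_1\le t\le M$, together with $(\gamma_t,e_t)$ if $t$ is not a check time.

*Derivation of $\tau$.* Consider the state given by $\mathrm{cl}(K_0)$ through Lemma 8(i). By induction on $t$, every column $i\in I$ at $P_t$ includes every diamond $w\in W$. Indeed, for odd $t$ the arc $x_w$ is given or received and $y_w$ is placed, and for even $t$ the arc $z_w$ is received and $r_w$ is placed. Consequently $(\gamma_t,e_t)$ is present at $Q_t$ at the check times too.

Suppose that $(g_{t-1},e_t)$ is present at $Q_t$, as it is for $t=t_1$. With $(\gamma_t,e_t)$ it yields $(g_t,e_t)$. With $\{g_t\}\times H_t$ this yields $(g_t,e_{t+1})$, which passes to $Q_{t+1}$ if $t<M$. Hence $(g_M,e_M)$ is present at $Q_M$, that is, $\tau\in\mathrm{cl}(K_0)$.

*Indispensable triplets.* Fix an odd $s<t_1$ and a pair $(w,i)=(w_j,i_j)$. Let $\xi$ be the triplet $(y_w,i)$ placed at $P_s$. We exhibit a state that includes all placed triplets except $\xi$, and that omits $(g_M,e_M)$ at $Q_M$. By Lemma 8(ii), this proves that $\tau\notin\mathrm{cl}(K_0-\xi)$.

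At $P_t$, let the columns in $I$ be full and the other columns empty, except that for $t\ge s$ column $i$ is

$$G^y_w\ \text{ if } t=s,\qquad G^x_w\ \text{ if } t>s\text{ is odd},\qquad G^x_w\cap G^y_w\ \text{ if } t>s\text{ is even}.$$

These sets are closed, since their columns are closed and their rows are subsets of $I$. By Lemma 7(ii) they include all triplets placed at these stations, except $\xi$.

The two ends of the link from $P_t$ to $P_{t+1}$ agree. For $t<s$, all rows in its colour set equal $I$ at both ends. For $t\ge s$, the only exception is row $z_w$ (for odd $t$) or row $x_w$ (for even $t$), which equals $I-i$ at both ends.

For a check time $t$, let $I_t$ be row $\gamma_t$ at $P_t$. This row is $I-i$ if $\gamma_t=y_w$, and $I$ otherwise. For all other $t$, put $I_t=\{e_t\}$. Then $e_t\in I_t$ unless $t=t_j$. To $Q_t$ we assign

$$
\begin{cases}
(\{g_{t-1}\}\times D_{t-1})\cup(\{g_t\}\times D_t)\cup(\{\gamma_t\}\times I_t)\cup(E(A')\times\{e_t\}) & \text{if } t_1\le t<t_j,\\[2pt]
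\{(g_{t-1},e_t)\}\cup(\{\gamma_t\}\times I_t) & \text{if } t=t_j,\\[2pt]
(\{g_{t-1}\}\times H_{t-1})\cup(\{g_t\}\times H_t)\cup(\{\gamma_t\}\times I_t) & \text{if } t>t_j .
\end{cases}
$$

All remaining cells receive the empty set. The triplets placed at the stations $Q_t$ are included.

The arcs $g_{t-1},g_t,\gamma_t$ are distinct, so every row at $Q_t$ is a diamond, a single arc or a subset of $I$. For the columns, note that at a check time $D_{t-1}=D_t=\{e_t\}$ and $H_{t-1}=H_t=\varnothing$. At any other time, $I_t=\{e_t\}$ and $e_t\notin H_{t-1}\cup H_t$. Together with $e_{t_j}\notin I_{t_j}$, this shows that every column is full, or equals $\{\gamma_t\}$, or is a subset of $\{g_{t-1},g_t\}$. All rows and columns are therefore closed.

Row $g_t$ is the same at $Q_t$ and $Q_{t+1}$: it is $D_t$ for $t<t_j$ and $H_t$ for $t\ge t_j$. At a check time, row $\gamma_t$ is $I_t$ at both $P_t$ and $Q_t$. We thus have a state. Since $M>t_j$, row $g_M$ at $Q_M$ is $H_M=\varnothing$, as required.

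*Counting.* There are $t_1/2\ge2^{\nu-2}$ choices of $s$. The number of triplets $\xi$ is thus at least

$$2^{\nu-2}\cdot d\,2^{|A'|-4}\cdot h2^{h-2}=dh\,2^{n+m-13}.$$

We have $h\ge m/5$, and $6d^2\ge(d+1)(d+2)>\min(n,h)\ge n/5$. Hence $dh\ge m\sqrt n/(5\sqrt{30})\ge m\sqrt n/32$. ∎

We can now state the main result.

**Proposition 10** *For $2\le n\le m$ we have $\mu(n,m)=\Theta(m\sqrt n\,2^{n+m})$, with absolute constants. More precisely,*
$$2^{-18}\,m\sqrt n\,2^{n+m}\ \le\ \mu(n,m)\ \le\ nm+m\sqrt n\,2^{n+m},$$
*where the lower bound assumes $m\ge68$.*

**Proof** A minimum basis has $nm$ elements [1, Proposition 8]. The upper bound follows from Proposition 5, with $|\overline J^{\mathbf E}|=nm2^{n+m-2}$ and $\rho\le(n+m)2^{n+m-1}\le m2^{n+m}$.

For the lower bound, take $F$ and $K_0$ from Lemmas 6 and 9. The set $K_0\cup F$ is a basis by Lemma 6(i). If $\tau\notin\mathrm{cl}(K_0-\xi)$, then $\mathrm{cl}(K_0-\xi)\cup F$ is closed by Lemma 6(ii), and it omits $\tau$. Every minimal basis contained in $K_0\cup F$ therefore includes all such triplets $\xi$. The finitely many pairs with $m<68$ affect only the constant. ∎

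The assumption $n\ge2$ is needed: for $n=1$ the order is smaller by a factor $m$.

**Proposition 11** *For $m\ge2$ we have $2^{m-2}\le\mu(1,m)<2^m$.*

**Proof** There is a single row, so a basis is a subset of $E(B)$. Let $\mathcal D$ be a down-set containing $\varnothing$ but not $B$. By Lemma 3(b), the arcs that do not leave $\mathcal D$ form a closed proper subset of $E(B)$. Every basis thus has an arc leaving $\mathcal D$.

For the upper bound, let $K$ be a basis and start with $\mathcal D=\{\varnothing\}$. Repeatedly select an arc of $K$ leaving $\mathcal D$, and add all subsets of its head to $\mathcal D$. By Lemma 3(a), the selected arcs imply all arcs within $\mathcal D$. After fewer than $2^m$ selections they form a basis.

For the lower bound, call a sequence $X_0,\dots,X_k$ of $r$-sets an *$r$-snake* if each $Y_i=X_{i-1}\cup X_i$ has size $r+1$, and $X_j\not\subseteq Y_i$ for $j>i$. We claim that for $1\le r<m$, an $m$-set has an $r$-snake with $k=\binom{m-1}{r}$. The recursion is modelled on the familiar revolving-door listing of subsets.

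For $r=1$, list all singletons, and for $r=m-1$, take two different sets. Otherwise, set aside a variable $v$. On the other variables, take by induction an $r$-snake $X_0,\dots,X_k$ and an $(r-1)$-snake $X'_0,\dots,X'_{k'}$, the latter permuted so that $X'_0\cup X'_1=X_k$. Then
$$X_0,\dots,X_k,\ X'_1+v,\dots,X'_{k'}+v$$
is an $r$-snake with $k+k'=\binom{m-2}{r}+\binom{m-2}{r-1}$ steps. This proves the claim.

Now form a list of arcs, treating $r=0,\dots,m-1$ in turn. For even $r$, append one arc whose tail is the preceding head, or $\varnothing$ if $r=0$. For odd $r$, append the arcs $X_{i-1}\to Y_i$ of an $r$-snake as above, permuted so that $X_0$ is the preceding head. The list has at least $\sum_{r\text{ odd}}\binom{m-1}{r}=2^{m-2}$ arcs, and only its last arc has head $B$.

Each tail after the first is non-empty, is contained in the preceding head, and is contained in no earlier head. By Lemma 3(a) and induction, the list implies all arcs below each of its heads, so it is a basis. Each arc is the only one in the list that leaves the down-set generated by $\varnothing$ and the heads before it. The basis is therefore minimal. ∎

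## 5. Minimal Elementary Bases in General

The constructions for a single triplet show that both bounds of Proposition 5 have the right order for arbitrary relations.

**Corollary 12** *Let $K$ and $K^*$ range over the minimal and minimum bases of a common non-empty semi-graphoid relation on $N$ variables.*

(i) *For $N\ge70$, the largest value of $|K|/|K^*|$ lies between $2^{N-19}$ and $2^{N-2}$.*

(ii) *The largest value of $|K|-|K^*|$ is $\Theta(N^{3/2}2^N)$ as $N\to\infty$.*

*Both orders are attained by relations generated by one triplet.*

**Proof** The upper bounds are those of Proposition 5. For the lower bounds, apply Proposition 10 with $|K^*|=nm$. Take $(n,m)=(2,N-2)$ for (i), and $(n,m)=(\lfloor N/2\rfloor,\lceil N/2\rceil)$ for (ii). ∎

Suppose that the deletion procedure is started from $\overline J^{\mathbf E}$, as in [1, Example 3]. Every minimal basis is then a possible outcome, since the triplets outside it can be deleted first. By (i), the procedure with an arbitrary order of deletions has a worst-case ratio within a constant factor of that of deleting nothing. By (ii), on the other hand, every order is asymptotically optimal for relations whose minimum bases grow faster than $N^{3/2}2^N$.

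The lower bounds do depend on the starting point. If the procedure starts from the small basis that [1] constructs for a short starting set, its outcome is of course no larger than that basis.

Our arguments also determine how many premises a single inference can require.

**Corollary 13** *An elementary triplet that is derivable from a set of elementary triplets over $N$ variables is derivable from at most $N^{3/2}2^{N-1}+1$ of them. This bound is tight up to a constant factor.*

**Proof** The bound follows from Lemma 4 and the estimates in Proposition 5. Tightness follows from Lemma 9 with $n=\lfloor N/2\rfloor$ and $m=\lceil N/2\rceil$. ∎

Probabilistic implication behaves differently. For finite-valued variables, an elementary triplet is a homogeneous linear equation in the $2^N-1$ joint entropies [11]. Any set of such triplets thus has a subset of fewer than $2^N$ members that is satisfied by the same distributions. In the bases attaining Corollary 12(ii), all but a fraction $O(N^{-3/2})$ of the triplets can therefore be dropped on probabilistic grounds, while the semi-graphoid axioms allow none to be dropped.

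## 6. Conclusions and Future Work

We determined the order of the largest minimal elementary-triplet basis for every single independence statement. We also found the worst multiplicative and additive gaps between minimal and minimum bases over $N$ variables. These results show that non-redundancy alone gives almost no multiplicative guarantee, so an improvement of the deletion procedure must control its starting basis or its order of deletions.

We made no attempt to optimise the constants, and the exact value of $\mu(1,m)$ and the leading constant of $\mu(2,m)$ remain open. Our large bases arise from carefully chosen deletions. It would be of interest to know the typical size of the basis obtained when triplets are examined in random order.
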